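# Optimally Adapting to Changing Distributions with Balance in Online Matching

Claude

*Autonomous unpublished manuscript*

***Abstract*—A common response to a changing input distribution is to detect the change and select a new algorithm. We determine the best competitive ratio that such a scheme, or any other online algorithm, can obtain in bipartite matching with large capacities. Suppose that every request comes from one of $S$ unknown distributions, or from a mixture of them, and that these distributions may alternate and recur in any order. We prove that the classical Balance algorithm has competitive ratio at least $(1-3/\sqrt B)\,(1-(1-1/S)^S)$, where $B$ is the smallest capacity. As $B$ grows, this is optimal for all $S$ simultaneously, even among algorithms that are told every change and may batch all requests between two changes. For weighted matching with budgets, we prove that the optimal ratio is $1-1/e+\Theta(1/S)$, and that this rate is attained without knowing $S$.**

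***Index Terms*—Online bipartite matching, dynamic distributions, competitive ratio, algorithm selection, batching**

## I. Introduction

Online matching is well understood at two extremes. With large capacities, the optimal competitive ratio is $1-1/e$ against an adversary [2]–[4], and it tends to $1$ when the requests are independent and identically distributed (*i.i.d.*) [5]. Real demand lies in between. A car-hailing platform sees a few demand patterns, such as rush hours, nights and storms, which return and overlap at unpredictable times.

Chen, Zheng and Yu [1] ask whether an online algorithm can do better by adapting to such variations. Their framework, Ostasos, detects changes and reselects among candidates such as batching algorithms. Its guarantee is the worst-case ratio of the best single candidate, less a regret term, in a model where one epoch's decisions do not affect later rewards. This leaves two questions. What ratio is possible when distributions vary and used capacity stays used? How much detection, selection or batching is needed to reach it?

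Our first contribution answers both questions for matching with large capacities. If the distributions are built from $S$ unknown *regimes*, the optimal ratio is
$$\Gamma_S=1-(1-1/S)^S,$$
which takes the values $1,\ 3/4,\ 19/27,\dots$ and tends to $1-1/e$. The number of changes between regimes is irrelevant. Moreover, the ratio is attained for every $S$ by Balance [3], which simply chooses the least loaded neighbor. Feng and Niazadeh [6] obtained $\Gamma_S$ for algorithms that receive the input in $S$ complete batches. We obtain it with no delay, no forecast and no knowledge of the regimes. To our knowledge, the best previous guarantee in this setting was $1-1/e$, even for a single change.

Our second contribution is the method. The usual analyses price a server by its load [7], or by its rank and the time [8]. Our prices also depend on the *speed* at which the load rises. A server chosen by a request type is currently that type's least loaded neighbor, and it was never below that minimum in the past. A fast-rising server therefore certifies that earlier requests of this type had cheap options.

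Our third contribution applies the same observation to weighted matching with budgets. If the distributions span a linear space of dimension $S$, the algorithm of Mehta, Saberi, Vazirani and Vazirani (MSVV) [4] has ratio at least $1-1/e+1/(150S)$ as the weights become small. The order $1/S$ is optimal.

## II. A Motivating Example

Two small instances show why the natural approaches do not give our result. In this section $B$ is large and requests are treated as divisible.

Balance is nearly optimal under one distribution. It is therefore tempting to restart it after every change, with the remaining capacities as the new capacities. Take a hub of capacity $kB$ and $k$ leaves of capacity $B$. Phase $i\le k$ brings $B$ requests adjacent to the hub and leaf $i$. A final phase brings $kB$ requests adjacent only to the hub. The optimum is $2kB$.

If the hub has capacity $RB$ left, the restarted algorithm sends it $BR/(R+1)$ requests in the next phase. The value $R^*$ reached after $k$ phases thus satisfies $k-R^*\ge kR^*/(R^*+1)$, which gives $R^*\le\sqrt k$. The ratio is at most $1/2+1/(2\sqrt k)$. Even with perfect change detection, restarting can fall below the adversarial guarantee.

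One might instead hope that Balance without restarts imitates a batch algorithm within each phase. Take two servers of capacity $B$, and let the first phase fill half of server 2. The second phase has $3B/2$ *i.i.d.* requests. One third accept both servers and two thirds accept only server 1. A batch algorithm matches them all. Balance sends the first $B/2$ requests to server 1, including $B/6$ flexible ones, and later loses $B/6$ requests.

So Balance can be worse than batching on a given instance. We will show that its worst case is nevertheless the same.

## III. A Pricing Framework

### A. Problem Statement and Preliminaries

There is a finite set of servers, and server $u$ has an integer capacity $B_u\ge B$. There is a finite set of request types, and type $j$ can be served by the servers in $N(j)$. In epoch $t=1,\dots,T$, a type $j_t\sim\mathcal D_t$ is drawn independently. The request must immediately be matched or rejected. We write $ALG$ for the number of matches and $OPT$ for the offline optimum on the realized requests.

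**Definition 1.** *The sequence $\mathcal D_1,\dots,\mathcal D_T$ has $S$ regimes if there are distributions $P_1,\dots,P_S$ such that every $\mathcal D_t$ is a convex combination of them.*

A sequence with $S-1$ changes is a special case. The *load* $x_u$ is the fraction of the capacity of $u$ that has been used.

> **Algorithm 1: Balance [3].** On a request of type $j$, choose $u\in N(j)$ with the smallest load, breaking ties arbitrarily. Match the request to $u$ if $x_u<1$, and reject it otherwise.

To sample from $\mathcal D_t$, we may first draw a label $c(t)\in\{1,\dots,S\}$ and then draw $j_t\sim P_{c(t)}$. We condition on all labels, so the schedule $c$ is fixed until the proof of Theorem 1. Let $n_s$ be the number of epochs with label $s$. We discard types with no neighbors, so that $\sum_jP_s(j)\le1$.

Let $V$ be the maximum of $\sum a_{jsu}$ over nonnegative variables $a_{jsu}$, $u\in N(j)$, subject to
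$$\sum_u a_{jsu}\le n_sP_s(j),\qquad \sum_{j,s}a_{jsu}\le B_u. \tag{1}$$
The expected offline matching is feasible, so $V\ge\mathbb E[OPT]$.

We first analyze a deterministic flow that imitates Balance but lets loads exceed $1$. For real $\tau\in(0,T]$, put $c(\tau)=c(\lceil\tau\rceil)$.

**Property 1.** *There are Lipschitz functions $y_u$ with $y_u(0)=0$ and measurable rates $r_{ju}\ge0$ such that, for almost every $\tau$,*
$$B_u\dot y_u=\sum_jr_{ju},\qquad \sum_ur_{ju}=P_{c(\tau)}(j),$$
*and $r_{ju}(\tau)>0$ only if $u$ minimizes $y_v(\tau)$ over $v\in N(j)$.*

*Proof.* Divide time into steps of length $1/n$. During each step, route every type to a neighbor that was least loaded at the start of the step. Along a subsequence, the loads converge uniformly and the bounded rates converge weakly. Both equations pass to the limit. On any compact set of times where $y_u>\min_{v\in N(j)}y_v$, the approximating rates $r_{ju}$ vanish for large $n$. Hence so does their limit. □

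Let $F(\ell)=\sum_uB_u\min\{y_u(T),\ell\}$ be the amount of flow placed below level $\ell$.

We repeatedly use the following *touching principle*. If $g\le h$ near $\tau$, $g(\tau)=h(\tau)$, and both functions are differentiable at $\tau$, then their derivatives at $\tau$ are equal.

### B. Price Design

Each unit of flow will pay a fee to the server that receives it. The fees exist only in the analysis, so they may depend on $S$ and on the schedule.

Fix $\ell\in(0,1)$, and set $\sigma=\ell/S$ and $\gamma=1-\sigma$. Let $W_s(\tau)$ be the time spent in regime $s$ up to $\tau$, divided by $n_s$, with $W_s=0$ if $n_s=0$. Put
$$\theta_s(\tau)=\gamma+\sigma W_s(\tau).$$
Then $\gamma\le\theta_s\le1$ and $W_s\le\theta_s$.

**Server values.** Let $K(z)=z-\gamma\ln z$ for $z\ge\gamma$, and $K(z)=K(\gamma)$ for $0<z<\gamma$. This function is continuously differentiable, with $K'(z)=(1-\gamma/z)^+$. For $p\in(0,1]$ define
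$$X(p,\tau)=\gamma\ln p-S\gamma+K(p)+\sum_{s=1}^SK(\theta_s)-K\big(\min\{p,\theta_1,\dots,\theta_S\}\big).$$
Thus $X$ is the maximum of $S+1$ *branches*. Each branch consists of $\gamma\ln p-S\gamma$ and all but one of the terms $K(p),K(\theta_1),\dots,K(\theta_S)$. Direct substitution gives
$$X(\gamma^S,0)=0,\qquad X(1,\tau)\le S-S\gamma=\ell. \tag{2}$$

As a function of $p$, $X$ is continuous, has slope at least $\gamma$, and tends to $-\infty$ at $0$. It is Lipschitz in $\tau$, uniformly in $p$. Therefore
$$\Phi(z,\tau)=\max\{p\in(0,1]:X(p,\tau)\le z\}$$
is Lipschitz in $(z,\tau)$ and nondecreasing in $z$. Whenever $\Phi(z,\tau)<1$, we have $X(\Phi(z,\tau),\tau)=z$.

The *value* of server $u$ and its *record* are
$$p_u(\tau)=\Phi(y_u(\tau),\tau),\qquad q_u(\tau)=\max_{\tau'\le\tau}p_u(\tau').$$
By (2), $q_u(0)=\gamma^S$, and $p_u=1$ whenever $y_u\ge\ell$.

**Fees.** Let $\underline p_j=\min_{u\in N(j)}p_u$, and define
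$$\psi_s(p,\tau)=\min\Big\{W_s,\ \frac{pW_s}{\theta_s}\Big\},\qquad M_{js}(\tau)=\max_{\tau'\le\tau}\psi_s\big(\underline p_j(\tau'),\tau'\big).$$
The functions $q_u$ and $M_{js}$ are Lipschitz and nondecreasing, and $M_{js}(0)=0$. When $c(\tau)=s$, each unit of type $j$ pays
$$\pi_j(\tau)=n_s\dot M_{js}(\tau)\ge0.$$

Since $\psi_s$ is nondecreasing in both arguments, every $u\in N(j)$ satisfies
$$M_{js}(\tau)\le\psi_s(q_u(\tau),\tau)\le\min\{W_s(\tau),\,q_u(\tau)\}\quad\text{for all }\tau. \tag{3}$$
The derivative in $\pi_j$ makes the fee depend on speed. The running maxima allow a regime to be interrupted and resumed at no cost to the analysis.

### C. Theoretical Analysis

We first show that the fees received by a server cover both its overflow and the growth of its record.

**Lemma 1.** *For every server $u$,*
$$\int_0^T\sum_jr_{ju}\pi_j\,d\tau\ \ge\ B_u\,(y_u(T)-\ell)^++B_u\,(q_u(T)-\gamma^S).$$

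*Proof.* Consider a non-integer time $\tau$ at which Property 1 holds and all of $y_u,p_u,q_u,M_{js}$ are differentiable. Almost every time qualifies. Let $s=c(\tau)$, and write $W,\theta,q$ for $W_s,\theta_s,q_u$. On functions of time, a prime denotes $n_s\,d/d\tau$. Thus $W'=1$, $\theta'=\sigma$ and $\pi_j=M_{js}'$.

Suppose first that $y_u(\tau)\ge\ell$. If $r_{ju}(\tau)>0$, then $\underline p_j(\tau)=1$, so $M_{js}(\tau)=W(\tau)$. By (3) and the touching principle, $\pi_j=1$. These times contribute $B_u(y_u(T)-\ell)^+$ in total.

Suppose next that $q'(\tau)>0$. Then $p_u(\tau)=q(\tau)<1$. In particular $y_u(\tau)<\ell$, so these times are disjoint from the previous ones. The touching principle gives three facts.

- Since $p_u\le q$ with equality at $\tau$, we have $p_u'=q'$.
- Since $y_u\ge X(p_u,\cdot)$ with equality at $\tau$, $y_u'$ is the derivative of any branch that attains the maximum at $\tau$.
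- If $r_{ju}(\tau)>0$, then $\underline p_j(\tau)=q(\tau)$, so the first inequality in (3) is tight at $\tau$. Hence $\pi_j$ is the derivative of whichever of $W$ and $qW/\theta$ attains their minimum at $\tau$.

*Case 1: $q\ge\theta$.* Here $\pi_j=W'=1$. Some maximal branch retains $K(p)$, and all its other terms are nondecreasing in time. Since $q\ge\gamma$,
$$y_u'\ge\big(\gamma/q+K'(q)\big)\,q'=q'.$$

*Case 2: $q<\theta$.* Some maximal branch retains $K(\theta)$, and $K'(\theta)=\sigma W/\theta$. Therefore
$$\pi_j=\frac{\gamma q}{\theta^2}+\frac{Wq'}{\theta},\qquad y_u'\ge\frac{\gamma q'}{q}+\frac{\sigma^2W}{\theta}.$$
The Cauchy–Schwarz inequality gives
$$\pi_j\,y_u'\ \ge\ q'\Big(\frac\gamma\theta+\frac{\sigma W}\theta\Big)^2=q'.$$

In both cases $\dot y_u>0$, and every type that feeds $u$ pays at least $\dot q_u/\dot y_u$ per unit. Since $\sum_jr_{ju}=B_u\dot y_u$, we obtain $\sum_jr_{ju}\pi_j\ge B_u\dot q_u$. These times contribute at least $B_u(q_u(T)-\gamma^S)$. At all other times the fees are nonnegative. □

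**Lemma 2.** *For every $\ell\in(0,1)$, we have $F(\ell)\ge\big(1-(1-\ell/S)^S\big)V$.*

*Proof.* Let $m=\sum_{j,s}n_sP_s(j)$ be the total flow and $\Pi$ the total fee. Take an optimal solution of (1), and put $A_u=\sum_{j,s}a_{jsu}$. Then $A_u\le B_u$ and $\sum_uA_u=V$.

By (3), $M_{js}(T)\le q_u(T)\le1$ for every $u\in N(j)$. Hence
$$\Pi\le\sum_{j,s}n_sP_s(j)M_{js}(T)\le(m-V)+\sum_uA_uq_u(T).$$
On the other hand, Lemma 1 and $q_u(T)\ge\gamma^S$ give
$$\Pi\ge m-F(\ell)+\sum_uA_u\big(q_u(T)-\gamma^S\big).$$
Comparing the two bounds yields $F(\ell)\ge(1-\gamma^S)V$. □

Next we compare the random algorithm with the flow. The error does not depend on the number of servers, types or changes.

**Lemma 3.** *For every $\eta\in(0,1)$, Balance satisfies $\mathbb E[ALG]\ge\big(1-\frac{2}{\eta B}\big)F(1-\eta)$.*

The proof is in Appendix A. Our main result follows.

**Theorem 1.** *For every $S\ge1$ and every sequence of distributions with $S$ regimes, Balance satisfies*
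$$\mathbb E[ALG]\ \ge\ \Big(1-\frac3{\sqrt B}\Big)\Big(1-\Big(1-\frac1S\Big)^S\Big)\,\mathbb E[OPT].$$

*Proof.* We may assume $B>9$. Set $\eta=\sqrt{2/B}$. The function $\ell\mapsto1-(1-\ell/S)^S$ is concave on $[0,1]$ and vanishes at $0$. Lemma 2 therefore gives $F(1-\eta)\ge(1-\eta)\Gamma_SV$. By Lemma 3,
$$\mathbb E[ALG\mid c]\ge(1-\eta)^2\,\Gamma_SV\ge(1-3/\sqrt B)\,\Gamma_S\,\mathbb E[OPT\mid c].$$
Averaging over the schedule $c$ completes the proof. □

**Remark:** The labels need not be independent of each other. Theorem 1 thus also covers requests emitted by any hidden Markov chain with $S$ states, with no mixing assumption.

The matching upper bound is due to Feng and Niazadeh [6]. We include a proof to show that it needs only one type per regime.

**Theorem 2.** *For every $S$ and $B$, no randomized algorithm has ratio above $\Gamma_S$ on sequences with $S$ regimes. This holds even if the regimes form $S$ consecutive phases of known lengths and every decision may be delayed to the end of its phase.*

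*Proof.* The case $S=1$ is trivial. Otherwise let $U_1$ consist of $n=S^{S-1}$ servers of capacity $B$. For $s<S$, let $U_{s+1}$ be a uniformly random subset of $U_s$ of size $(1-1/S)|U_s|$. All requests of phase $s$ have neighborhood $U_s$. There are $B|U_s|/S$ of them for $s<S$, and $B|U_S|$ for $s=S$. Sending phase $s<S$ to $U_s\setminus U_{s+1}$ matches all $nB$ requests.

Each phase $s<S$ raises the average load of $U_s$ by at most $1/S$. Passing to $U_{s+1}$ preserves this average in expectation. The expected load of $U_S$ before the last phase is therefore at most $1-1/S$. More precisely, the expected final load of a server in $U_s\setminus U_{s+1}$ is at most $s/S$, and a server in $U_S$ ends with load at most $1$. Summing over the servers gives
$$\mathbb E[ALG]\le\frac BS\sum_{s=1}^S|U_s|=\Gamma_S\,nB.$$
Some fixed choice of the sets satisfies the same bound. □

**Remark:** Theorem 2 applies to every selection scheme, whatever its candidates and its change detector. For large capacities, none improves on the competitive ratio of Balance for any value of $S$.

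## IV. Applying the Method to Weighted Matching

Now let $B_u$ be a budget, and let type $j$ have a weight $b_{ju}\in[0,\varepsilon B_u]$ on server $u$, where $\varepsilon\le1$. Each server earns the smaller of its budget and its total assigned weight. Let $x_u$ be that weight divided by $B_u$, and put $f(x)=e^{\min\{x,1\}-1}$.

> **Algorithm 2: MSVV [4].** Assign a request of type $j$ to a server maximizing $b_{ju}(1-f(x_u))$, provided this maximum is positive. Otherwise reject it.

We state the guarantee for arbitrary sequences of distributions.

**Definition 2.** *For each type that can occur, let $m_j=\sum_t\mathcal D_t(j)$ and $w_j(t)=\mathcal D_t(j)/m_j$. The diversity of the sequence is $H=\sum_t\max_jw_j(t)$.*

In information theory, $H$ is called the Shtarkov sum of the profiles $w_j$. It is at least $1$, with equality for *i.i.d.* arrivals.

**Property 2.** *If $\mathcal D_1,\dots,\mathcal D_T$ span a linear space of dimension at most $S$, then $H\le S$. In particular, this holds for sequences with $S$ regimes.*

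*Proof.* The profiles are rescaled columns of the matrix $(\mathcal D_t(j))$, so their span has dimension at most $S$. As in [9], choose among them a basis of maximum volume. By Cramer's rule, every profile has coefficients in $[-1,1]$ in this basis. Thus $\max_jw_j(t)$ is at most the sum of the basis profiles at $t$. Each of these sums to $1$ over time. □

**Theorem 3.** *For every sequence of distributions, MSVV satisfies*
$$\mathbb E[ALG]\ge(1-3\varepsilon)\Big(1-\frac1e+\frac1{150H}\Big)\mathbb E[OPT].$$

The proof is in Appendix B. Since $\Gamma_S\le1-1/e+1/(eS)$, Theorems 2 and 3 give the following.

**Corollary 1.** *As $\varepsilon\to0$, the optimal weighted ratio is $1-1/e+\Theta(1/S)$, both for $S$ regimes and for dimension $S$. MSVV attains this rate for all $S$ simultaneously.*

**Remark:** With weights, no algorithm is exactly optimal for all $S$ at once. The obstruction is the one found in [5]. Take budgets $n$ and $4.5n$, and $10n$ requests whose weights are $(1,\frac12)$ with probability $0.9$ and $(1,0)$ otherwise. An algorithm with ratio $1-o(1)$ must send all but $o(n)$ requests of the first type to server 2, in expectation. If all weights become zero after epoch $n$, it earns at most $(0.55+o(1))n$, while the optimum is $n$.

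## V. Related Work

We review algorithm selection, non-stationary allocation and online matching in turn.

**Algorithm selection:** Ostasos [1] reduces selection to a bandit problem with restarts. Recent work [10], [11] studies how to control static and switching regret together, and Daniely and Mansour [12] combine competitive and regret guarantees. These results compare a selector with given candidates or actions. They do not identify the best ratio against the offline optimum under changing distributions.

**Non-stationary allocation:** Devanur *et al.* [13] allow time-varying distributions, with a modified benchmark or side information about the optimum. Balseiro, Lu and Mirrokni [14] prove regret bounds that grow with the distance from stationarity. Esfandiari, Korula and Mirrokni [15] add adversarial traffic to a forecast. Our regimes are unknown and may be arbitrarily far apart.

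**Online bipartite matching:** The closest works are [5] and [6]. Mirrokni, Oveis Gharan and Zadimoghaddam [5] prove that Balance is nearly optimal in random order and that its weighted version beats $1-1/e$ there. This corresponds to $S=1$. Feng and Niazadeh [6] prove that $\Gamma_S$ is optimal for $S$ batches, including with weights, by solving a convex program for each complete batch. Section II shows that Balance does not simulate such an algorithm, and recurring regimes provide no batches to use. Banerjee, Deo-Campo Vuong and Kleinberg [16] prove that water-filling is minimax optimal across objectives under adversarial arrivals, whereas our optimality holds across arrival models. Our accounting follows the primal-dual method [7], [8]. Lemma 3 adapts the classical contraction argument for gradient flows [17].

## VI. Conclusion

With large capacities and $S$ unknown regimes, the optimal competitive ratio of online matching is $1-(1-1/S)^S$, however the regimes alternate or mix. Balance attains it without detection, selection or delay. With weights, the optimal gain over $1-1/e$ has order $1/S$, and its constant remains open. Our results concern one-sided arrivals with large capacities. They do not settle the two-sided, unit-capacity model with hidden durations that is also considered in [1].

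## Appendix

### A. Proof of Lemma 3

Let $x(t)$ be the load vector of Balance after epoch $t$. Define
$$z_u(\tau)=\min\{1,\eta+y_u(\tau)\},\qquad d(t)=x(t)-z(t).$$
We use the inner product $\langle g,h\rangle=\sum_uB_ug_uh_u$ and write $L_j(g)=\min_{u\in N(j)}g_u$.

Fix an epoch $t$ and condition on the past. Write $x=x(t-1)$, $d=d(t-1)$ and $P=P_{c(t)}$. Let $\Delta x$ and $\Delta z$ be the increments in this epoch, and let $\alpha$ be the probability of a match. Every coordinate of $\Delta z$ lies in $[0,1/B]$. For $\tau\in[t-1,t]$, set
$$g_j(\tau)=L_j(x)-L_j(z(\tau)),\qquad I=\int_{t-1}^t\sum_jP(j)g_j(\tau)\,d\tau.$$

If Balance would match type $j$ to $u$, then $\langle d,\Delta x\rangle=d_u\le g_j(\tau)+1/B$. If it would reject, then $L_j(x)=1$ and $\langle d,\Delta x\rangle=0\le g_j(\tau)$. Hence
$$\mathbb E\langle d,\Delta x\rangle\le I+\alpha/B.$$

For the flow, $r_{ju}(\tau)>0$ implies $z_u(\tau)=L_j(z(\tau))$. Then $d_u\ge g_j(\tau)$, and moreover $g_j(\tau)\le0$ if $z_u(\tau)=1$. Hence
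$$\langle d,\Delta z\rangle=\int_{t-1}^t\sum_{j,u}r_{ju}\,\mathbf 1\{z_u(\tau)<1\}\,d_u\,d\tau\ge I.$$

Both increments are nonnegative, so
$$\mathbb E\|\Delta x-\Delta z\|^2\le\mathbb E\|\Delta x\|^2+\|\Delta z\|^2\le\frac{\alpha+\langle\mathbf 1,\Delta z\rangle}B.$$
The expected increase of $\|d\|^2$ is therefore at most $(3\alpha+\langle\mathbf 1,\Delta z\rangle)/B$.

Write $F=F(1-\eta)=\langle\mathbf 1,z(T)-z(0)\rangle$. Summing over the epochs gives
$$\mathbb E\|d(T)\|^2-\|d(0)\|^2\le\frac{3\,\mathbb E[ALG]+F}B.$$
Since $d(0)=-\eta\mathbf 1$, convexity gives
$$\|d(T)\|^2-\|d(0)\|^2\ge2\langle d(0),d(T)-d(0)\rangle=2\eta(F-ALG).$$
Consequently,
$$\mathbb E[ALG]\ge\frac{2\eta B-1}{2\eta B+3}\,F\ge\Big(1-\frac2{\eta B}\Big)F.\qquad\square$$

### B. Proof of Theorem 3

Let $\Gamma=1-1/e$. Let $V$ be the maximum of $\sum_{j,u}a_{ju}b_{ju}$ over $a\ge0$, subject to $\sum_ua_{ju}\le m_j$ and $\sum_ja_{ju}b_{ju}\le B_u$. Scaling down any overspending in the offline solution and taking expectations shows that $V\ge\mathbb E[OPT]$. For an optimal $a$, define $\kappa_u\in[0,1]$ by $\kappa_uB_u=\sum_ja_{ju}b_{ju}$.

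Since $\Gamma+1/150<0.64$, we may assume that $\mathbb E[ALG]\le0.64V$.

Let $\bar x_u=\min\{x_u(T),1\}$, and let $Z$ be the total assigned weight. Loads never exceed $1+\varepsilon$, so $Z\le(1+\varepsilon)ALG$. Define
$$\beta_j(t)=\max_ub_{ju}\big(1-f(x_u(t-1))\big),\qquad \beta_j^*=\beta_j(T+1),$$
$$Q=\sum_jm_j\beta_j^*,\qquad G=\sum_jm_j\sum_tw_j(t)\big(\beta_j(t)-\beta_j^*\big).$$
Each $\beta_j(t)$ is nonincreasing in $t$ and is determined before epoch $t$. Feasibility of $a$ gives
$$Q\ge\sum_u\kappa_uB_u\big(1-f(\bar x_u)\big). \tag{4}$$

**Step 1: The primal-dual bound, with its slack retained.** A request assigned to $u$ with weight $b$ satisfies $b=\beta_{j_t}(t)+b\,f(x_u(t-1))$. Also, $f(x+\delta)-f(x)\le\delta(f(x)+\varepsilon)$ for $0\le\delta\le\varepsilon$. Summing over the requests gives
$$(1+\varepsilon)Z\ge\sum_t\beta_{j_t}(t)+\sum_uB_u\big(f(\bar x_u)-1/e\big).$$
The first sum has expectation $\mathbb E[Q+G]$. Using (4) and $f(\bar x_u)-1/e\ge\bar x_u/e$, we obtain
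$$(1+\varepsilon)\,\mathbb E[Z]\ge\Gamma V+\mathbb E[G]+\frac1e\,\mathbb E\sum_u(1-\kappa_u)B_u\bar x_u. \tag{5}$$

**Step 2: Rising loads make $G$ large.** Put $\omega=1/3$, and define
$$C_j(t)=\sum_{t'\le t}w_j(t'),\qquad H_t=\sum_{t'\le t}\max_jw_j(t').$$
Using fresh randomness, give a request of type $j$ in epoch $t$ a uniform mark $\xi_t\in(C_j(t-1),C_j(t)]$. Call the request *late* if $\xi_t>\omega$. Define $\hat\beta_j(\xi)=\beta_j(t)$ on that same interval, and let
$$Y=\sum_{t\text{ late}}\int_0^\omega\big(\hat\beta_{j_t}(\xi_t-v)-\hat\beta_{j_t}(\xi_t)\big)\,dv.$$

Any nonnegative nonincreasing function $g$ satisfies, for $0\le v\le\omega$,
$$\int_\omega^1\big(g(\xi-v)-g(\xi)\big)\,d\xi\le\int_{\omega-v}^\omega g\le\frac v\omega\int_0^1g.$$
Given the past, the pair $(j_t,\xi_t)$ has density $m_j$ on the interval of type $j$. Applying the inequality to $g=\hat\beta_j-\beta_j^*$ therefore yields
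$$\mathbb E[Y]=\mathbb E\sum_jm_j\int_0^\omega\!\!\int_\omega^1\big(\hat\beta_j(\xi-v)-\hat\beta_j(\xi)\big)\,d\xi\,dv\le\frac\omega2\,\mathbb E[G]. \tag{6}$$

Let $\Lambda_u$ be the set of epochs whose requests are late and assigned to $u$. For $t\in\Lambda_u$ put $\delta_t=b_{j_tu}/B_u$, and let $\nu_u=\sum_{t\in\Lambda_u}\delta_t$.

Fix $t\in\Lambda_u$, of type $j$, and $v\in[0,\omega]$. Let $t_0\le t$ be the epoch whose interval for type $j$ contains $\xi_t-v$. If $t'<t$ and $v\ge H_t-H_{t'}$, then $\xi_t-v\le C_j(t')$, so $t_0\le t'$. Server $u$ attains the maximum in $\beta_j(t)$, and $f$ has slope at least $1/e$ on $[0,1]$. Therefore
$$\beta_j(t_0)-\beta_j(t)\ge b_{ju}\big(f(x_u(t-1))-f(x_u(t_0-1))\big)\ge\frac{B_u\delta_t}e\sum_{t'\in\Lambda_u,\ t'<t}\delta_{t'}\mathbf 1\{v\ge H_t-H_{t'}\}.$$

Integrate over $v$, sum over $t$, and bound the diagonal terms using $\delta_t\le\varepsilon$. This gives
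$$Y\ge\frac1{2e}\sum_uB_u\Big(\sum_{t,t'\in\Lambda_u}\delta_t\delta_{t'}\big(\omega-|H_t-H_{t'}|\big)^+-\omega\varepsilon\nu_u\Big).$$
The double sum is the integral of the square of $\sum_{t\in\Lambda_u}\delta_t\mathbf 1_{[H_t-\omega,H_t]}$. This function has integral $\omega\nu_u$. It is supported in $[0,H]$, because $H_t\ge\xi_t>\omega$. By Cauchy–Schwarz, the double sum is at least $\omega^2\nu_u^2/H$. Together with (6), this gives
$$\mathbb E[G]\ge\frac\omega{eH}\,\mathbb E\sum_uB_u\nu_u^2-\varepsilon\,\mathbb E[Z]. \tag{7}$$

**Step 3: Late requests carry substantial weight.** The weight assigned in epoch $t$ is at least $\beta_{j_t}(t)/\Gamma$. By concavity, $1-f(\bar x_u)\ge\Gamma(1-\bar x_u)$. With (4), these facts give
$$\mathbb E\sum_uB_u\nu_u\ge\frac{1-\omega}\Gamma\,\mathbb E[Q]\ge(1-\omega)\big(V-\mathbb E[ALG]\big)\ge\lambda V,\qquad\lambda=0.24. \tag{8}$$

We have $\nu_u^2\ge\kappa_u(2\lambda\nu_u-\lambda^2)$ and $\bar x_u\ge\nu_u/2\ge2\lambda\omega\nu_u/H$. Hence
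$$\frac\omega H\nu_u^2+(1-\kappa_u)\bar x_u\ge\frac\omega H\big(2\lambda\nu_u-\lambda^2\kappa_u\big).$$
Combining this with (5), (7), (8) and $\sum_u\kappa_uB_u=V$ gives
$$(1+2\varepsilon)\,\mathbb E[Z]\ge\Big(\Gamma+\frac{\omega\lambda^2}{eH}\Big)V.$$
Finally, $\omega\lambda^2/e>1/150$, $ALG\ge Z/(1+\varepsilon)$, and $1/((1+\varepsilon)(1+2\varepsilon))\ge1-3\varepsilon$. □
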